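# Smoothness, prediction, and the limits of query by committee

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund, Seung, Shamir and Tishby argued that query by committee learns thresholded smooth functions with exponentially decreasing error. We show that smoothness alone does not suffice, and determine how much is needed. We consider noiseless learning from uniform inputs, where the decision boundary is the graph of a function of $l$ variables and finitely many parameters, jointly of Gevrey order $s$. Every such class admits a query learner with exponentially decreasing expected error if and only if $s<1+1/l$. The two-member committee has this guarantee only in the analytic case $s=1$. For each $s>1$, its worst-case number of queries for error $e^{-L}$ is $L^{sl+1}$, up to powers of $\log L$.

## 1 Introduction

A learner that chooses which inputs to label can sometimes reach error $\epsilon$ with $O(\log(1/\epsilon))$ labels. For which concept classes is this possible? And when it is possible, does a simple filter achieve it?

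Freund et al. [FSST92] studied these questions for the committee filter of [SOS92], which queries a random input when two samples from the posterior disagree on it. For classes of finite VC dimension, they showed that a positive lower bound on the information gain forces exponential decrease of the error. They obtained a bound of about $0.672$ bits for linear functions with a uniformly distributed threshold. By a linearization argument, they then extended it to thresholded smooth functions with finitely many parameters.

Linearization presupposes that the dependence on the parameters is nondegenerate. Under hypotheses of that kind, Friedman [Fri09] and Mahalanabis [Mah11] bounded the disagreement coefficient, which yields fast rates for disagreement-based filters. Nonparametric smooth boundaries were treated by Castro and Nowak [CN08] and by Wang [Wan11]. Wang's bounds are polylogarithmic when derivatives of all orders are controlled, so they do not separate exponential from stretched exponential decrease. On the negative side, short intervals are hard to find by queries [Das04], and Balcan, Hanneke and Vaughan [BHV10] built a discrete tree class on which queries barely help. To our knowledge, it was not known how much smoothness excludes such obstacles.

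We answer this in a setting that is favorable to the learner. Let $W\subset\mathbf R^d$ be a closed box, let $g:W\times[0,1]^l\to[-\frac12,\frac12]$ be smooth, and write $g_w=g(w,\cdot)$. The concepts are

$$f_w(x,t)=\begin{cases}1,& g_w(x)>t,\\0,& g_w(x)\le t.\end{cases}\tag{1}$$

The input distribution $\mathcal D$ is uniform on $[0,1]^l\times[-1,1]$, so two concepts disagree with probability $\rho(w,w')=\frac12\|g_w-g_{w'}\|_1$. The target is drawn from a prior $\mathcal P$, which is uniform in all our examples. A smooth change of each coordinate makes both distributions standard Gaussian, so the examples meet the stated assumptions of [FSST92, section 4.2].

Smoothness is measured on the *Gevrey scale*. For $s\ge1$, we write $g\in G^s$ if, for some $A$,

$$\|g\|_A=\sup_\alpha\frac{\sup|\partial^\alpha g|}{A^{|\alpha|}(\alpha!)^s}<\infty .$$

Derivatives are taken in both $w$ and $x$. The class $G^1$ consists of the analytic functions, and the classes grow with $s$.

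A *learner* knows $g$ and $\mathcal P$, may be randomized, and may output any classifier. Unless restricted to filtering, it may construct its queries. Its expected error after $n$ queries is $e(n)$. The version space $V_n$ is the set of parameters consistent with the first $n$ labels, and the cumulative information gain is $-\log\mathcal P(V_n)$. The *Gibbs error* $\epsilon_n$ is the mean of $\rho$ over two independent posterior samples. The committee predicts with a posterior sample, so its error is $e(n)=\mathbf E\epsilon_n$. By the triangle inequality, no prediction from the same data has posterior error below $\epsilon_n/2$. We write $T(\eta)=\min\{n:\epsilon_n\le\eta\}$. Constants in upper bounds may depend on $g$.

Section 2 proves lower bounds for all learners. Section 3 proves a much larger lower bound for the committee. Section 4 shows that the exponents in both are exact, and section 5 collects the results.

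## 2 Query construction and the hidden bump game

Suppose the boundary has a single bump of width $\delta$ in an unknown place. Finding it takes about $\delta^{-l}$ queries. Smoothness forces a narrow bump to be low, and in $G^s$ a bump of height $e^{-L}$ can have width of order $L^{1-s}$. The search then costs $L^{(s-1)l}$ queries, which overtakes the cost $L$ of bisection at $s=1+1/l$.

To make this precise, fix $s>1$. Call a family of functions, each with a *scale* $L\ge1$, *tame* if there is one constant $A$ such that $\|h\|_A\le e^{AL}$ for every member $h$. Leibniz's rule gives $\|h_1h_2\|_{A+B}\le\|h_1\|_A\|h_2\|_B$. So products of boundedly many tame functions of the same scale are tame, and so are sums whose terms vanish outside disjoint open boxes. If $h_j$ is tame with scale $L_j\ge j$, then for $C=A+2$,

$$\Big\|\sum_j e^{-CL_j}h_j\Big\|_A\le\sum_{j\ge1}e^{-2j}<\frac14. \tag{2}$$

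We check tameness using $L^r\le r!\,e^L$. The basic example comes from a classical construction [Hör83, Theorem 1.3.5].

**Lemma 1** *In each fixed dimension there is a tame family containing, for every box and every $L\ge1$, a "cutoff" of scale $L$. The cutoff has values in $[0,1]$, equals $1$ on the box, and vanishes at sup-distance $L^{1-s}/4$ or more from it.*

**Proof.** By taking products, it suffices to treat an interval. Put $a_i=c\max(L,i)^{-s}$, with $c=c(s)$ so small that $\sum_i a_i\le L^{1-s}/4$. Enlarge the interval by $L^{1-s}/8$ on each side, and convolve its indicator with the uniform densities on $[-a_i/2,a_i/2]$ for all $i\ge1$. Differentiating each of the first $r$ densities once bounds the $r$th derivative by

$$\prod_{i\le r}\frac2{a_i}=(2/c)^r\prod_{i\le r}\max(L,i)^s\le(2/c)^r(r!\,e^L)^s.\qquad\square$$

### 2.1 A class in which most targets are hard

A lower bound on the expected error might be caused by rare targets. To exclude this, we play the bump game at infinitely many scales. The result is a smooth version of the tree class of [BHV10], whose branches carry almost all of the prior.

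**Theorem 1** *Let $s>1$ and $d=l$. There are $g\in G^s$, whose concept class has VC dimension one, and a set $E$ of prior probability at least $0.99$, with the following property. For every learner and every $\beta>1/((s-1)l)$, almost surely on $E$, the error after $n$ queries exceeds $\exp(-n^\beta)$ for infinitely many $n$.*

*If $g$ need only be $C^\infty$, then $\exp(-n^\beta)$ can be replaced by any prescribed sequence that decreases faster than every power of $n$.*

**Proof.** Let $W=[0,1]^l$ be the *core* of level $0$. Cut each core of level $j-1$, of side $\sigma_{j-1}$, into $M_j^l$ equal cubes, its *children*. These are the *cells* of level $j$. The core of a cell is the concentric cube shrunk by the factor $1-\gamma_j$, where $\gamma_j=2^{-j}/(100l)$. Let $E$ consist of the points that lie in a core at every level. Then $\mathcal P(E)=\prod_j(1-\gamma_j)^l\ge0.99$.

Put $c_j=\gamma_j\sigma_{j-1}$, and define $L_j$ by $L_j^{1-s}=c_j/M_j$. Choose the $M_j$ successively, so large that $L_j\ge j$ and $M_j\ge(j/c_j)^j$.

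Cut $[2^{-j},2^{1-j}]^l$ into equal cubes $X_Q$, one for each cell $Q$ of level $j$. Their side is at least $c_j/M_j$. At scale $L_j$, let $\psi_Q(w)$ be the cutoff of the core of $Q$, and let $\phi_Q(x)$ be the cutoff of the central cube of $X_Q$ with half its side. They vanish outside the interiors of $Q$ and $X_Q$. By (2),

$$g(w,x)=\sum_j A_j\sum_{Q\text{ of level }j}\psi_Q(w)\phi_Q(x),\qquad A_j=e^{-CL_j},$$

belongs to $G^s$.

The set of parameters that label a given input positive is empty, all of $W$, or of the form $\{\psi_Q>\theta\}$ with $0\le\theta<1$. Any two such sets are nested or disjoint. Hence the VC dimension is one.

Fix the learner's randomness. Condition on $E$ and on the core of level $j-1$ that contains the target. Its $M_j^l$ children are equally likely. Run the learner for $n_j=\lfloor M_j^l/j^2\rfloor$ queries against the boundary formed by the target's bumps of levels below $j$.

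Say that a query *touches* a child if its $x$ lies in the interior of $X_Q$, where $Q$ is that child or one of its descendants. Each query touches at most one child. If the target is in an untouched child, the true run coincides with the simulated one. Targets of $E$ in different children are at distance at least

$$\Delta_j=A_j\big(c_j/(2M_j)\big)^l .$$

So the simulated output has error below $\Delta_j/2$ for targets in at most one child. It follows that

$$\Pr(\text{error after }n_j\text{ queries}<\Delta_j/2\mid E)\le (n_j+1)/M_j^l .$$

These bounds are summable. Since $\ln(j/c_j)=o(\ln M_j)$, we have $\ln(2/\Delta_j)=n_j^{1/((s-1)l)+o(1)}$. The Borel–Cantelli lemma proves the first assertion.

For the second, use ordinary mollified cutoffs, whose derivatives of order $r$ are $O_r((M_j/c_j)^r)$, and take $A_j=8^{-j}(c_j/M_j)^j$. The series converges with all its derivatives. Once the earlier levels are fixed, $\Delta_j$ is a constant times $M_j^{-j-l}$. Thus $\Delta_j/2$ exceeds the prescribed sequence at $n_j$ when $M_j$ is large enough. $\square$

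Each $w\in E$ is the only parameter that represents its concept, because the bumps of $g_w$ identify its cell at every level. Linearization fails because $\nabla_wg$ vanishes on $E$.

### 2.2 The critical smoothness

At $s=1+1/l$, search and bisection both cost order $L$. The search can nevertheless be made more expensive by any constant factor, using bumps that almost vanish at the points the learner inspects. A random vertical shift hides what remains of them there.

**Theorem 2** *For $s=1+1/l$ and $d=l+2$, there is $g\in G^s$ such that every learner has $\limsup_n e(n)^{1/n}=1$.*

**Proof.** For each $k\ge1$, let $M=M_k$ be a large multiple of $k$, and put $L=L_k=M^l$. Then $L^{1-s}=1/M$. Cut $[0,1]^l$ into $L$ cubes $Q$ of side $1/M$. Let $y\in[0,1]^l$ be the rescaled coordinate in $Q$, and let $\phi_Q$ be the cutoff of its central cube of half the side. Fix a finite $2^{-k^2}$-dense subset $\Gamma$ of $[0,1]^l$. Let $H_k$ consist of the functions

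$$h(x)=\phi_Q(x)\prod_{i=1}^k\left(\frac{|y-y_i|^2}{l}\right)^{L/k},\qquad y_1,\dots,y_k\in\Gamma .$$

They have three properties, with constants independent of $k$.

1. *They are tame.* The product is a polynomial, bounded by $4^L$ on the unit complex polydisc about any $y\in[0,1]^l$. By Cauchy's estimate, its $x$-derivatives on $Q$ are at most $4^L\alpha!\,L^{(s-1)|\alpha|}$.
2. *They satisfy $\|h\|_1\ge e^{-O(L)}$.* The mean of $\ln|y-y_i|$ over the central cube is bounded below uniformly in $y_i$. Now apply Jensen's inequality.
3. *For any $n=kL$ points, some $h\in H_k$ is at most $4^{-n}$ at all of them.* Some cube has at most $k$ of the points in its interior. Place a $y_i$ within $2^{-k^2}$ of each. At each of these points one factor is at most $4^{-kL}$, and the others are at most $1$.

The parameter is $(a,b)\in[0,\frac14]\times[0,1]^{l+1}$. Since $|H_k|\le M^l|\Gamma|^k$, for large $M$ the region $[2^{-k},2^{1-k}]^{l+1}$ contains a separate cube of side $1/M$ for each $h\in H_k$. Let $\psi_h(b)$ be the cutoff of its central cube of half the side. By (2),

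$$g=a+\sum_ke^{-CL_k}\sum_{h\in H_k}\psi_h(b)h(x)$$

belongs to $G^s$. Given $a$, the boundary is the constant $a$ with probability at least $2/3$. For each $h\in H_k$, it is $a+e^{-CL}h$ with probability at least $(2M)^{-l-1}$.

Fix the learner's randomness, and let $n=kL\ge4$. Its decision tree for $n$ queries contains fewer than $2^n$ thresholds $t$. With probability at least $1/2$, all of them are farther than $4^{-n}$ from $a$.

For such an $a$, apply property 3 to the queries made against the constant boundary $a$. The resulting boundary $a+e^{-CL}h$ gives the same answers. The learner's errors on these two targets therefore sum to at least $\frac12e^{-CL}\|h\|_1$. By property 2,

$$e(n)\ge(2M)^{-l-1}e^{-O(L)}=e^{-O(n/k)} .$$

Letting $k\to\infty$ completes the proof. $\square$

## 3 The committee filter: decoys and lost information

The committee is slowed down by much smoother classes. The only property responsible is the following. Call a learner *diffuse* if, given the past, its query number $n+1$ has density at most $1/\epsilon_n$ with respect to $\mathcal D$. The committee is diffuse, because it accepts an input with probability exactly $\epsilon_n$. So is the filter of [CAL94], which accepts every input on which any two consistent concepts disagree.

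A diffuse learner cannot aim much closer to the boundary than its present error. Bumps therefore need not have compact support to hide from it. Small tails suffice, and this allows width about $L^{-s}$ in place of $L^{1-s}$. Moreover, queries at one height do not exclude much lower bumps. The learner must search about $L^{sl}$ places at each of about $L$ heights, even when the target has no bump at all.

**Theorem 3** *Let $s>1$, $q=sl+1$ and $d=l+2$. There are $g\in G^s$, whose concept class has finite VC dimension, and a set $S$ of prior probability $0.99$, with the following property. For every diffuse learner, almost surely on $S$,*

$$\epsilon_n\ge\exp(-n^{1/q}\ln^2n)\quad\text{for all large }n,$$

*and the cumulative information gain is $O(n^{1/q}\ln^2n)$. Consequently $e(n)\ge\frac14\exp(-n^{1/q}\ln^2n)$ for large $n$, whatever prediction rule is used.*

In particular, on $S$ the committee's average gain per query tends to zero.

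**Proof.** *The class.* Let $I_j=[\frac1{4j+1},\frac1{4j}]$, of length $\lambda_j\asymp j^{-2}$. At level $j$, put

$$L=2^j,\qquad R=L^{3q+2},\qquad p=\lceil\log_4R\rceil,\qquad M=\lfloor L^s/p\rfloor .$$

Let $\phi_j$ be the cutoff of $I_j$ at scale $L$. We use only $j\ge j_0$, with $j_0$ so large that $M\ge2$, $L^{1-s}\le\lambda_j$, and the $\phi_j$ have disjoint supports in $(0,0.01)$. Define

$$\theta_j(b)=\exp\Big(-L\,\frac{b-\min I_j}{\lambda_j}\Big),\qquad K_j(u)=\prod_{i=1}^l\Big(\frac{\sin\pi Mu_i}{M\sin\pi u_i}\Big)^{2p}.$$

The function $K_j$ is a trigonometric polynomial of degree at most $L^s$ in each variable, with $0\le K_j\le1=K_j(0)$. It is at most $4^{-p}\le1/R$ at sup-distance $1/M$ or more from $\mathbf Z^l$.

Bernstein's inequality gives $|\partial^\alpha K_j|\le(2\pi L^s)^{|\alpha|}$. On the support of $\phi_j$ we have $|\theta_j^{(r)}|\le L^{sr}e^L$. So by (2),

$$g=a+\sum_{j\ge j_0}e^{-C2^j}\theta_j(b)\,\phi_j(b)\,\phi_j(x_1)\,K_j(x-z)$$

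belongs to $G^s$, with parameter $(a,b,z)\in[0,\frac14]\times[0,1]\times[0,1]^l$. On $S=\{b\ge0.01\}$, the boundary is the constant $a$.

To bound the VC dimension, fix $j$ and expand the sines by the addition formula. The concepts of level $j$ are then given by one formula of the real exponential field, independent of $j$. Its arguments are a fixed number of functions of the input and a fixed number of real parameters, which include $M$ and $p$. Families defined by such a formula have finite VC dimension [Wil96, Las92], say $v$. On $k$ inputs, at most $k$ levels differ from the constant boundaries. There are thus at most $(k+1)^{v+1}$ labelings, and the VC dimension is finite.

*Queries stay away from the boundary.* Let the target lie in $S$, with boundary $a^*$, and let $(x^{(k)},t_k)$ be query $k$. By diffuseness, the conditional probability that $|t_k-a^*|\le\epsilon_{k-1}/k^2$ is at most $k^{-2}$. Also, the posterior probability $\pi_k$ of $S$ is a bounded martingale, whose values and limit are almost surely positive on $S$. So almost surely on $S$ there is a random $\kappa>0$ such that

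$$|t_k-a^*|\ge\kappa\,\epsilon_{k-1}/k^2,\qquad\pi_k\ge\kappa\qquad\text{for all }k. \tag{3}$$

Fix such a run.

*Each height requires a new search.* We claim that for all large $j$, whenever $e^{-(C+1/2)L}\le\eta\le e^{-CL}$ and $n=T(\eta/R)\le L^q$, we have

$$T(\eta/R)-T(\eta)>N:=\lambda_jM^l/2^{l+1}. \tag{4}$$

Suppose not, and put $h=\eta L^{-2q-1}$. For large $j$, (3) shows that the first $T(\eta)$ queries have $|t_k-a^*|\ge h$, and that the first $n$ have $|t_k-a^*|\ge h/R$.

Let $J\subset[0,\frac14]$ be the interval of constant boundaries consistent with the first $n$ labels. It contains $a^*$, and its interior contains no $t_k$ with $k\le n$. Hence every $a$ in the middle half of $J$ satisfies $|t_k-a|\ge|t_k-a^*|/4$ for $k\le n$.

Call $(a,b,z)$ a *decoy* if the following three conditions hold.

- The shift $a$ lies in the middle half of $J$.
- We have $b\in I_j$, and the height $e^{-CL}\theta_j(b)$ lies in $[h/15,h/5]$. For large $j$, these $b$ fill an interval of length at least $\lambda_j/L$.
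- We have $z_1\in I_j$, and $z$ is at sup-distance at least $1/M$, modulo $\mathbf Z^l$, from every $x^{(k)}$ with $T(\eta)<k\le n$. These $z$ have volume at least $\lambda_j-N(2/M)^l=\lambda_j/2$.

A decoy's bump is at most $h/5$ at the first $T(\eta)$ queries, and at most $h/(5R)$ at the rest. So every decoy lies in $V_n$. The decoys have volume at least $|J|\lambda_j^2/(4L)$, while $S\cap V_n$ has volume at most $|J|$. Their posterior probability is therefore at least $\kappa\lambda_j^2/(4L)$.

By Bernstein's inequality, $K_j\ge1/2$ within sup-distance $(4\pi lL^s)^{-1}$ of $0$. Thus a decoy's bump is at least $h/30$ on a set of volume at least $\nu=(4\pi lL^s)^{-l}$. It vanishes on a set of volume $0.99$. Any constant differs from the decoy's boundary by at least $h/60$ throughout one of these two sets. So the decoy is at distance at least $\nu h/120$ from every member of $S$, and

$$\epsilon_n\ge\kappa\cdot\frac{\kappa\lambda_j^2}{4L}\cdot\frac{\nu h}{120}=c\,\kappa^2\lambda_j^2L\cdot\frac\eta R,\qquad c=c(l)>0 .$$

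Since $\lambda_j^2L\to\infty$, this contradicts $\epsilon_n\le\eta/R$ for large $j$. This proves (4).

*Summing over heights.* Apply (4) with $\eta=e^{-CL}R^{-i}$ for $0\le i\le L/(2\ln R)$. For large $j$ we get

$$T(e^{-(C+1)L})\ge\min\Big(L^q,\frac{NL}{2\ln R}\Big)\ge\frac{c'L^q}{(\ln L)^{l+3}} .$$

Since $T$ is monotone, the last bound extends from powers of two to all large $L$, with a smaller $c'$. As $l+3<2q$, it gives $\min_{k\le n}\epsilon_k\ge\exp(-n^{1/q}\ln^2n)$ for large $n$.

Finally, (3) gives $\mathcal P(V_n)\ge|J|\ge\min(\frac14,\ \kappa n^{-2}\min_{k<n}\epsilon_k)$, which bounds the information gain. The bound on $e(n)$ follows from $e(n)\ge\frac12\mathbf E\epsilon_n$. $\square$

## 4 Upper bounds on the number of queries

Both upper bounds use Taylor approximation. Let $g\in G^s$, fix $B>1$, and let $L\ge1$ be an integer. On a box of side $\delta$, the Taylor polynomial of degree below $L$ has error at most $\|g\|_A((d+l)AL^{s-1}\delta)^L$. Take $\delta$ to be a small multiple of $L^{1-s}$. This partitions $W$ into $O(L^{(s-1)d})$ boxes and $[0,1]^l$ into $O(L^{(s-1)l})$ cubes, and gives a function $p_w(x)$ with

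$$|g_w(x)-p_w(x)|\le B^{-L}. \tag{5}$$

On each product of a box and a cube, $p$ is a polynomial in $(w,x)$ of degree below $L$.

### 4.1 The number of queries made by the committee

Theorem 3 rules out an analysis based on a constant information gain. Instead we track the potential $\Phi_n=\mathcal P(V_n)^2\epsilon_n$, which Tosh and Dasgupta [TD17] used for a different query rule. If $\epsilon_n=0$, the committee stops querying and we freeze the process.

**Lemma 2** *Let $0<\epsilon\le\frac12$, and let $K(x)\ge1$ have finite integral $\bar K$. Suppose that for all $w,w'$ and almost all $x$,*

$$|g_w(x)-g_{w'}(x)|\le K(x)\Big(\|g_w-g_{w'}\|_1+\frac{\epsilon}{4\bar K}\Big). \tag{6}$$

*Then for every prior, the committee has $e(n)\le4\epsilon$ once $n\ge C\bar K\ln(\bar K/\epsilon)$, where $C$ depends only on $g$.*

**Proof.** Condition on a history with $\epsilon_n>\epsilon$. Let $w,w'$ be independent posterior samples. For fixed $x$, put

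$$Y=g_w(x),\quad Y'=g_{w'}(x),\quad\chi(t)=\Pr(Y\le t),\quad u=\chi(1-\chi),\quad U(x)=\int u\,dt .$$

Then $\epsilon_n=\int U\,dx$, and the next query has Lebesgue density $u/\epsilon_n$.

Let $D_t$ be the event that $w$ and $w'$ disagree on $(x,t)$. Split $U=U_-+U_+$ at a median of $Y$. Suppose $t$ and $t'$ lie on the same side of the median, with $t'$ farther from it. Then $\chi(t\wedge t')(1-\chi(t\vee t'))\ge u(t')/2$. Hence

$$\int u(t)\,\mathbf E\big[|Y-Y'|;D_t\big]dt=2\iint u(t)\chi(t\wedge t')\big(1-\chi(t\vee t')\big)dt'dt\ge\frac{U_-^2+U_+^2}2\ge\frac{U^2}4 .$$

By (6), $\rho\ge|Y-Y'|/(2K)-\epsilon/(8\bar K)$. Using $\Pr(D_t)\le\frac12$ and the Cauchy–Schwarz inequality, we obtain

$$\iint\frac u{\epsilon_n}\,\mathbf E[\rho;D_t]\,dt\,dx\ge\frac1{\epsilon_n}\int\frac{U^2}{8K}dx-\frac\epsilon{16\bar K}\ge\frac{\epsilon_n}{16\bar K}.$$

The potential $\Phi_n$ is the prior integral of $\rho$ over $V_n\times V_n$. Whatever the label, every pair that disagrees on the query leaves this integral. So the conditional expectation of $\Phi_{n+1}$ is at most $(1-\frac1{16\bar K})\Phi_n$. With $\tau=T(\epsilon)$, this gives

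$$\mathbf E[\Phi_n;\tau>n]\le e^{-n/(16\bar K)}. \tag{7}$$

It remains to bound $\mathcal P(V_n)$ from below. Put $\delta=\epsilon^2/n$. Partition $W$ into at most $C_0\delta^{-d}$ boxes, on each of which $g_w$ varies by at most $\delta$ in sup norm. Except with probability $\epsilon$, the target's box has prior mass at least $\zeta=\epsilon\delta^d/C_0$.

That box remains inside the version space until a query lands within vertical distance $\delta$ of the target boundary. By diffuseness, this happens in the first $n\wedge\tau$ queries with probability at most $n\delta/\epsilon=\epsilon$. Outside these two events, $\tau>n$ implies $\Phi_n\ge\epsilon\zeta^2$. By (7),

$$\Pr(\tau>n)\le2\epsilon+C_0^2\,n^{2d}\epsilon^{-4d-3}e^{-n/(16\bar K)}\le3\epsilon$$

for the stated $n$. Finally, $\epsilon_n$ is a supermartingale, because each $\chi(t)$ is a martingale in $n$ and $\chi(1-\chi)$ is concave. So $e(n)\le\mathbf E\epsilon_{n\wedge\tau}\le4\epsilon$. $\square$

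For $s>1$ we verify (6) by polynomial approximation. For $s=1$ we use finite generation of ideals, a device familiar from the theory of Bautin ideals [FY97].

**Theorem 4** *Let $g\in G^s$, with any $d$ and any prior. There are $C,c>0$ such that the committee has $e(n)\le C\exp(-cn^{1/(sl+1)})$ if $s>1$, and $e(n)\le Ce^{-cn}$ if $s=1$.*

**Proof.** Let $s>1$. Take $\epsilon=e^{-L}$, and $B=e^2$ in (5). The functions $p_w$ lie in a subspace of $L^1$ of dimension $O(L^{sl})$. By Auerbach's lemma, it has a basis of unit vectors $e_i$ whose coordinate functionals have norm one. With $K=1+\sum_i|e_i|$, we get $\bar K=O(L^{sl})$ and, almost everywhere,

$$|g_w-g_{w'}|\le K\,\big(\|g_w-g_{w'}\|_1+2e^{-2L}\big).$$

This implies (6) for large $L$. So $O(L^{sl+1})$ queries give error $4e^{-L}$.

Let $s=1$. Write $v=(w,w')$ and $h_x(v)=g_w(x)-g_{w'}(x)$. The $h_x$ are holomorphic and uniformly bounded on a complex neighborhood $\Omega$ of $W^2$. Fix $v_0\in W^2$. In the ring of germs at $v_0$, let $I$ be the ideal generated by all the functions $\int h_x\varphi(x)\,dx$ with $|\varphi|\le1$. The ring is Noetherian, so finitely many of them, $H_1,\dots,H_m$, generate $I$.

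We show that $h_x\in I$ for almost every $x$. Let $\mathfrak m$ be the maximal ideal. Consider a linear functional of the Taylor coefficients of order below $k$ that vanishes on $I$. It vanishes on every $\int h_x\varphi\,dx$, and hence on almost every $h_x$. These functionals form a finite-dimensional space, so almost every $h_x$ lies in $I+\mathfrak m^k$ for all $k$. By Krull's intersection theorem, it lies in $I$.

We now use division with bounds [GR65, chapter II, section D]. It provides a neighborhood of $v_0$ and a constant $C$ such that every bounded holomorphic $h$ on $\Omega$ with germ in $I$ equals $\sum_ib_iH_i$ on that neighborhood, with $|b_i|\le C\sup_\Omega|h|$.

For $v\in W^2$ we have $|H_i(v)|\le\|g_w-g_{w'}\|_1$. Covering $W^2$ by finitely many such neighborhoods gives a constant $K$ with $|h_x(v)|\le K\|g_w-g_{w'}\|_1$ for almost all $x$. Lemma 2 applies with this $K$ for every $\epsilon$. $\square$

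### 4.2 A filter with the optimal exponent

The committee examines one height at a time. The following filter works at the final precision from the start, and so examines all heights at once. It is a form of the halving algorithm [Lit88], run on a small set of test points.

Put $B=400l$ in (5), and let $\eta=B^{-L}$. Let $V$ be a set of $e^{O(L)}$ *candidate* parameters such that every $g_w$ is uniformly within $\eta$ of some $g_v$ with $v\in V$. Say that $x'$ is *near* $x$ if $|g_w(x')-g_w(x)|\le\eta$ for all $w$. The test points are chosen in the proof below.

**The median filter**

**For each test point $x$, repeat the following until $x$ is settled**

1. Let $m$ be a median of the values $g_v(x)$, $v\in V$.
2. Query the next input $(x',t)$ with $x'$ near $x$ and $t\in[m+3\eta,m+4\eta]$. Do the same for $t\in[m-4\eta,m-3\eta]$.
3. If the first label is $1$, delete the candidates with $g_v(x)\le m$. Otherwise, if the second label is $0$, delete those with $g_v(x)\ge m$.
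4. If neither case holds, delete the candidates with $|g_v(x)-m|>6\eta$, and declare $x$ settled.

At the end, output any remaining candidate.

**Theorem 5** *Let $g\in G^s$, with any $d$, and let $L\ge2$. There is a set of test points for which the median filter has error at most $e^{-L}$ on every target. It makes $O(L+L^{(s-1)l}\ln L)$ queries, and its expected number of unlabeled inputs is $e^{O(L)}$. In particular, $O(L)$ queries suffice when $s<1+1/l$.*

**Proof.** In each cube $Q$ of the partition in (5), consider the sets

$$\{x\in Q:|p_v(x)-p_{v'}(x)|>14\eta\},\qquad v,v'\in W. \tag{8}$$

Once the boxes containing $v$ and $v'$ are fixed, membership of $k$ given points is decided by the signs of $2k$ polynomials of degree below $L$ in $2d$ variables. These have $O((kL)^{2d})$ sign patterns [War68, GJ95]. There are $L^{O(1)}$ pairs of boxes, so the family (8) has VC dimension $O(\ln L)$.

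By the $\epsilon$-net theorem [HW87], some $O(\ln L)$ points of $Q$ meet every set (8) that has at least half the volume of $Q$. Take these as test points. There are $O(L^{(s-1)l}\ln L)$ in all.

Let $w$ be the target, and let $v^*$ be a candidate with $\|g_{v^*}-g_w\|_\infty\le\eta$. A first label of $1$ implies $g_{v^*}(x)>m+\eta$. A second label of $0$ implies $g_{v^*}(x)\le m-\eta$. In the remaining case, $|g_{v^*}(x)-m|\le6\eta$. So $v^*$ is never deleted.

Each round either deletes at least half the candidates or settles a test point, which gives the bound on queries. Since $g$ is Lipschitz, each acceptance region has probability $e^{-O(L)}$, which gives the bound on unlabeled inputs.

The output $v$ satisfies $|g_v-g_{v^*}|\le12\eta$ at every test point. Hence the set (8) for $v,v^*$ contains no test point of $Q$, and $|p_v-p_{v^*}|\le14\eta$ on at least half of each cube. By the Remez inequality [BG73], the supremum of a polynomial of degree at most $L$ on an $l$-dimensional cube is at most $(8l)^L$ times its supremum on any subset of half the volume. Therefore

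$$\|g_v-g_w\|_\infty\le14(8l)^L\eta+3\eta\le17\cdot50^{-L}\le e^{-L}.\qquad\square$$

## 5 Summary and open questions

The table gives the number of queries needed for expected error $e^{-L}$ on the classes (1), in the worst case over $g\in G^s$ with finitely many parameters. Entries marked $*$ give the exact exponent, as an upper limit when $L\to\infty$. Order $L$ is already necessary for a constant boundary.

| Smoothness | Best learner | Committee of two |
|---|---|---|
| $s=1$ | $\Theta(L)$ | $\Theta(L)$ |
| $1<s<1+1/l$ | $\Theta(L)$ | $L^{sl+1}$ $*$ |
| $s=1+1/l$ | $O(L\ln L)$, but not $O(L)$ | $L^{sl+1}$ $*$ |
| $s>1+1/l$ | $L^{(s-1)l}$ $*$ | $L^{sl+1}$ $*$ |

For these classes, the exponential decrease asserted in [FSST92] holds for analytic functions without any nondegeneracy assumption, and fails in every larger Gevrey class. The committee's exponent has a simple meaning. By Taylor approximation, an arbitrary boundary of bounded Gevrey norm is described to accuracy $e^{-L}$ by $O(L^{sl})$ coefficients of $O(L)$ bits each. In the worst case the committee spends nearly that many labels, although the class has only $l+2$ parameters.

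Our examples are deliberately degenerate, and we do not claim that they are typical. They also use at least $l$ parameters, and the exponents for fewer parameters remain open. We do not know whether Theorem 2 can hold for a class of finite VC dimension. Finally, the median filter relies on exact labels extremely close to the boundary. How much of its advantage over the committee survives noise there is an open problem.

## References

[BG73] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*, 7, 1973.

[BHV10] M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80, 2010.

[CAL94] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15, 1994.

[CN08] R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Trans. Inform. Theory*, 54, 2008.

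[Das04] S. Dasgupta. Analysis of a greedy active learning strategy. *Advances in Neural Information Processing Systems*, 17, 2004.

[Fri09] E. Friedman. Active learning for smooth problems. In *Proc. COLT*, 2009.

[FSST92] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Information, prediction, and query by committee. *Advances in Neural Information Processing Systems*, 5, 1992.

[FY97] J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, 146, 1997.

[GJ95] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[GR65] R. Gunning and H. Rossi. *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.

[Hör83] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

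[HW87] D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

[Las92] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 45, 1992.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

[Mah11] S. Mahalanabis. A note on active learning for smooth problems. arXiv:1103.3095, 2011.

[SOS92] H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. In *Proc. COLT*, 1992.

[TD17] C. Tosh and S. Dasgupta. Diameter-based active learning. In *Proc. ICML*, 2017.

[Wan11] L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *J. Mach. Learn. Res.*, 12, 2011.

[War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[Wil96] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.
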